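\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Sym}{\mathrm{Sym}^n}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\W}{\mathsf W}
\newcommand{\R}{\mathcal R}

\begin{document}

\title[Exact discretization of the hidden telegraph signal]
{Exact discretization of the telegraph signal in white noise and the joint
law of its Wonham filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary two-state Markov chain, observed in white noise, is converted
without loss of information into a hidden Markov model in discrete time with
scalar observations and an explicit transition law. The conversion is a cascade
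of Wonham filters. It uses the signal levels and the difference of the two
rates, but not the remaining parameter $\theta$, and it turns the Wonham filter
for each value of $\theta$ into the discrete time filter for the same value.
The construction gives the joint stationary law of any number of filters tuned
to different values of $\theta$. Among irreducible finite chains with distinct
levels, the output of the cascade is stationary exactly for an explicit family
of birth and death chains, to which these results extend.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The setting and the main results}
Let $S=(S_t)_{t\in\Real}$ be a stationary irreducible Markov chain on
$\{0,\dots,n\}$, $n\ge1$, with transition rates $\Lambda=(\lambda_{ij})$ and
marginal law $\nu$. It is observed through
$$
X_t=\int_0^t h(S_r)dr+B_t,\qquad t\in\Real,
$$
where $B$ is an independent two-sided Brownian motion and the levels $h_i=h(i)$
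are distinct, $h_0<\dots<h_n$. The paths of $X$ lie in the space $\Omega$ of
continuous functions on $\Real$ vanishing at zero, with the topology of locally
uniform convergence.

When $\Lambda$ depends on a parameter $\theta$, the likelihood is built from the
Wonham filters $\pi^\theta$, all driven by the same observation, which is
generated with a true value $\theta_0$. P.~Chigansky \cite{C} derives the
asymptotics of the maximum likelihood estimator from their joint ergodic
behaviour. In particular, his identifiability condition is stated in terms of
the invariant measure of the pair $(\pi^{\theta_0},\pi^\theta)$, which he shows
to exist and to be unique. He also explains why the arguments used for hidden
Markov models (HMM) in discrete time do not transfer directly.

This suggests asking whether the model itself can be transferred. \emph{Is there
a sequence of continuous real functionals of $X$, free of $\theta$, which
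determines $X$ and forms a discrete time HMM with the same filters?} Cutting the
path into segments gives an HMM with infinite dimensional observations, and
keeping only the increment over each segment loses information. We show that
for the example of \cite{C} the answer is nevertheless positive, and that it
makes the invariant measure explicit.

The construction is as follows. For $\theta>0$ and $w\in\Omega$ the equation
\begin{equation}\label{y}
y_t=y_0+w_t-2\theta\int_0^t\sinh y_r\,dr,\qquad t\in\Real,
\end{equation}
has exactly one solution $y^\theta(w)$ on the whole line (Lemma \ref{lem-y}).
It is the logarithm of the odds in the Wonham filter for a signal $\pm1/2$ which
switches at rate $\theta$. Fix $\eta>0$ and put
$$
\Gamma_\eta w:=w-2\big(y^\eta(w)-y_0^\eta(w)\big).
$$
This is a bijection of $\Omega$, and we define the \emph{code} of $w$ by
\begin{equation}\label{code}
Y_k(w):=y_0^\eta\big(\Gamma_\eta^{-k}w\big),\qquad k\in\mathbb Z.
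\end{equation}
Thus $Y_0,Y_{-1},Y_{-2},\dots$ are the states at time zero of a cascade of
identical filters. Each filter passes on to the next one its own input minus
twice its output.

Next we describe the models. Let $H=\diag(h_0,\dots,h_n)$, and let $J$ be the
symmetric matrix whose only nonzero entries are
$J_{i-1,i}=J_{i,i-1}=\sqrt{i(n+1-i)}$, $i=1,\dots,n$. Denote by
$\psi=\psi(\theta)$ the positive unit eigenvector of $\theta J+H^2/2$, and by
$\Lambda(\theta)$ the rates matrix with
\begin{equation}\label{family}
\lambda_{ij}(\theta)=\theta J_{ij}\,\psi_j/\psi_i,\qquad i\ne j.
\end{equation}
Its stationary law is $\nu_i(\theta)=\psi_i^2$. We write $\pi^\theta(w)$ for the
value at time zero of the Wonham filter for $\Lambda(\theta)$, driven by $w$
since time $-\infty$ (see \eqref{pi}).

For a $2\times2$ matrix $G$, let $\Sym G$ be the restriction of $G^{\otimes n}$
to the symmetric tensors. It is written in the orthonormal basis whose $i$-th
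vector is the normalized sum of those
$e_{\epsilon_1}\otimes\dots\otimes e_{\epsilon_n}$, $\epsilon\in\{0,1\}^n$, which
have $i$ ones. Define the matrix $Q_{\eta,\theta}(x)$, $x\in\Real$, by
\begin{equation}\label{Q}
\{Q_{\eta,\theta}(x)\}_{ji}=\frac1\rho\,\frac{\psi_j}{\psi_i}\,C_{ij}\,
e^{(h_i+h_j)x-4\eta\cosh x},\qquad
C=\Sym\begin{pmatrix}\eta&\theta\\ \theta&\eta\end{pmatrix}.
\end{equation}
Under \eqref{a-1} below, a single constant $\rho=\rho(\eta,\theta)$ makes
\eqref{Q} a probability density in $(j,x)$ for every $i$ (Lemma \ref{lem-D}).

\begin{thm}\label{thm}
Fix $\eta>0$.

{\rm(i)} Each $Y_k$ is continuous on $\Omega$. The sequence $(Y_k(w))_{k\le0}$
and the restriction of $w$ to $(-\infty,0]$ determine each other, and so do
$(Y_k(w))_{k\ge1}$ and the restriction of $w$ to $[0,\infty)$.

{\rm(ii)} For a stationary irreducible chain with distinct levels, the sequence
$(Y_k(X))_{k\in\mathbb Z}$ is stationary if and only if
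\begin{enumerate}
\renewcommand{\theenumi}{a-\arabic{enumi}}
\item\label{a-1} $h_i=b+i-n/2$, $i=0,\dots,n$, for some $b\in\Real$, and
\item\label{a-2} $\Lambda=\Lambda(\theta_0)$ for some $\theta_0>0$.
\end{enumerate}
In this case it has the law of the observations in the stationary HMM
$(\Sigma_k,Y_k)$ with the transition law
\begin{equation}\label{hmm}
\P\big(\Sigma_k=j,\,Y_k\in dx\,\big|\,\Sigma_{k-1}=i\big)
=\{Q_{\eta,\theta_0}(x)\}_{ji}\,dx .
\end{equation}

{\rm(iii)} Under \eqref{a-1} the continuous and discrete time filters coincide:
for all $\theta>0$ and all $w\in\Omega$,
$$
\pi^\theta(w)=\lim_{m\to\infty}
\frac{Q_{\eta,\theta}(Y_0)\cdots Q_{\eta,\theta}(Y_{-m})\,\nu(\theta)}
{\one^*Q_{\eta,\theta}(Y_0)\cdots Q_{\eta,\theta}(Y_{-m})\,\nu(\theta)} .
$$
\end{thm}

If the parameter is allowed to change along the cascade, the same construction
gives the joint law of the filters. Let
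$$
\phi^x_{\eta,\theta}(y):=\log\frac{\theta+\eta e^{x+y}}{\eta e^{-x}+\theta e^y}.
$$

\begin{thm}\label{thm-bank}
Assume \eqref{a-1} and \eqref{a-2}. For every $\theta>0$,
\begin{equation}\label{curve}
\{\pi^\theta(w)\}_i\ \propto\ \psi_i(\theta)\binom ni^{1/2}e^{\,i\,y_0^\theta(w)},
\qquad i=0,\dots,n.
\end{equation}
For any $\theta_1,\dots,\theta_m>0$ there are random variables
$\zeta_1,\dots,\zeta_m$ such that
\begin{equation}\label{tri}
y_0^{\theta_k}(X)=\phi^{\zeta_1}_{\theta_1,\theta_k}\circ\dots\circ
\phi^{\zeta_{k-1}}_{\theta_{k-1},\theta_k}(\zeta_k),\qquad k=1,\dots,m,
\end{equation}
and
\begin{equation}\label{law}
\P\big(S_0=j,\ \zeta\in dx\big)=
\big\{Q_{\theta_1,\theta_0}(x_1)\cdots Q_{\theta_m,\theta_0}(x_m)\,\nu\big\}_j\,dx.
\end{equation}
\end{thm}

\begin{rem}
For $n=1$ the family \eqref{family} is given by
$\lambda_{01}\lambda_{10}=\theta^2$ and $\lambda_{01}-\lambda_{10}=b$. Every
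irreducible two-state model with distinct levels can be brought to this form.
Brownian scaling makes $h_1-h_0=1$, and adding a constant drift to $X$ makes
$(h_0+h_1)/2$ equal to the difference of the rates. The code is then the same
for all models with these levels and this difference. The example of \cite{C}
is the case $b=0$.
\end{rem}

\begin{rem}
In \eqref{hmm} the observation depends on two consecutive hidden states, as an
increment of $X$ would. Given the hidden chain, the variables $e^{Y_k}$ are
independent and have generalized inverse Gaussian laws. The same is true of
$e^{\zeta_k}$. So $m$ filters can be sampled exactly from their joint stationary
law with $m$ steps of a finite chain and $m$ such variables.
\end{rem}

\subsection{Pure noise versus signal in noise}
The stationary density of the correctly tuned two-state filter goes back to
W.M.~Wonham \cite{W}. The estimation theory in \cite{C}, and later for two
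unknown rates in \cite{KK}, uses ergodicity of the filter jointly with a second
filter or with its derivative, without a formula for the joint law.

Several forms of the construction are known when there is no signal. If
$\sinh y$ is replaced with $y$, then $\Gamma_\eta$ is a linear all-pass filter
and \eqref{code} is the Laguerre expansion used by N.~Wiener \cite{Wi}. The
nonlinear map is a transformation of Pitman type. It preserves the Wiener
measure by the reversibility argument of N.~O'Connell and M.~Yor \cite{OY}. For
Brownian input with drift, A.~Comtet and Y.~Tourigny \cite{CT} expand the
solution of a Riccati equation equivalent to \eqref{y} into a continued fraction
with independent coefficients, and relate it to Krein strings.

The closest work is that of I.~Corwin, Y.~Gu and E.~Sorensen \cite{CGS}. They
represent the jointly invariant measures of the periodic O'Connell--Yor polymer
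as triangular transforms of independent variables, and show that a discrete time
polymer has the same measures. For period two their system reduces to \eqref{y}
with Brownian input, so this is the counterpart of Theorem \ref{thm-bank} for
$X=B$. Product invariant measures for related lattice maps are studied in
\cite{CS}.

At the other extreme, with no noise, walks with two-state Markov increments are
invariant under Pitman's transformation \cite{HMO}, \cite{CKST}. The idea of
coding a configuration by the values seen at the origin under iteration is taken
from the treatment of the box-ball system in \cite{CKST}.

Here both signal and noise are present. The input has dependent increments and
the coordinates of the code are dependent. The new facts are that they have an
exact hidden Markov structure, that its filter is the Wonham filter, and that
stationarity of the code singles out the family \eqref{family}.

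Section \ref{sec-path} recalls the pathwise filtering equation and Section
\ref{sec-proof} contains the proofs. The example of \cite{C} is worked out in
Section \ref{sec-ex}, and the scope of the results is discussed in Section
\ref{sec-dis}.

\subsection*{Notations and conventions}
Vectors are columns, $^*$ denotes transposition, $e_i$ are the coordinate
vectors and $\one=\sum_i e_i$. We write $\langle v\rangle=v/\one^*v$,
$(\R w)_t=-w_{-t}$ and $\ad_K L=[K,L]=KL-LK$. The two-sided Wiener measure is
$\W$. With $\eta$ fixed, $\Gamma=\Gamma_\eta$, $U(x)=2\eta\sinh x$, and $\gamma$
is the probability measure proportional to $e^{-4\eta\cosh x}dx$.

\section{The pathwise filtering equation}\label{sec-path}

Let $A:=\Lambda^*-H^2/2$. For a continuous $w$ and $s\le t$ put
\begin{equation}\label{M}
M_{s,t}(w):=e^{w_tH}Z_te^{-w_sH},\qquad
\dot Z_t=e^{-w_tH}Ae^{w_tH}Z_t,\quad Z_s=I.
\end{equation}
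This is the robust form of the Zakai equation \cite{Cl}. The matrix $M_{s,t}(w)$
is invertible, depends continuously on the increments of $w$ on $[s,t]$, and is
multiplicative under concatenation of paths. For smooth $w$ it solves
$\dot M=(A+\dot wH)M$.

By the Bayes formula of filtering theory (see \cite{LS}), given $S_s=i$, the
joint law of $S_t=j$ and of the increments of $X$ on $[s,t]$ is
\begin{equation}\label{KS}
\{M_{s,t}(w)\}_{ji}\,\W(dw).
\end{equation}
In particular $\E_\W M_{s,t}\nu=\nu$, the increments of $X$ have the density
$\one^*M_{s,t}\nu$, and the conditional law of $S_t$ given these increments is
$\langle M_{s,t}(X)\nu\rangle$. For $\Lambda=\Lambda(\theta)$ we write $M^\theta$
and define
\begin{equation}\label{pi}
\pi^\theta(w):=\lim_{s\to-\infty}\big\langle M^\theta_{s,0}(w)\nu(\theta)\big\rangle .
\end{equation}
Under \eqref{a-1} the limit exists for every $w$ by Lemma \ref{lem-pi}. If
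\eqref{a-2} also holds, then $\pi^{\theta_0}(X)=\E(e_{S_0}\,|\,X_r,\,r\le0)$ by
martingale convergence.

\section{The proof}\label{sec-proof}

The direct statements rest on the identity \eqref{int} below, which compares the
filtering equations driven by $w$ and by $\Gamma w$. For the converse we show
that stationarity of the code forces an identity of this kind, and then solve it.

\subsection{Preliminary results}

\begin{lem}\label{lem-y}
The equation \eqref{y} has a unique solution on $\Real$, and on every half-line
$(-\infty,t]$. It depends continuously on $w$, and $y_t^\theta$ depends only on
the increments of $w$ before $t$. Any two solutions on $(s,t]$ satisfy
\begin{equation}\label{contr}
\tanh\big(|y_t-y_t'|/4\big)\le e^{-2\theta(t-s)}.
\end{equation}
Moreover, $\Gamma$ is a homeomorphism of $\Omega$ and
\begin{equation}\label{rev}
y^\eta_t(\R\Gamma w)=y^\eta_{-t}(w),\qquad \Gamma^{-1}=\R\Gamma\R,\qquad
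Y_k(\R w)=Y_{1-k}(w).
\end{equation}
\end{lem}

\begin{proof}
The function $y-w$ solves an ordinary differential equation which does not
explode forward in time. A positive difference $\Delta$ of two solutions
satisfies $\dot\Delta\le-4\theta\sinh(\Delta/2)$, that is,
$\frac d{dt}\log\tanh(\Delta/4)\le-2\theta$. This gives \eqref{contr} and
uniqueness. By \eqref{contr}, the solutions started from zero at time $s$
converge as $s\to-\infty$, uniformly in $w$ and locally uniformly in $t$. This
gives existence, continuity and dependence on the past only.

For $y=y^\eta(w)$ we have
\begin{equation}\label{ww}
w_t=(y_t-y_0)+\int_0^tU(y_r)dr,\qquad
(\Gamma w)_t=-(y_t-y_0)+\int_0^tU(y_r)dr .
\end{equation}
Hence $t\mapsto y_{-t}$ solves \eqref{y} with the input $\R\Gamma w$, which is the
first identity in \eqref{rev}. Since $y$ determines $w$, the map $\R\Gamma$ is an
involution, which is the second. Finally,
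$y_0^\eta(\Gamma^{-k}\R w)=y_0^\eta(\R\Gamma^kw)=y_0^\eta(\Gamma^{k-1}w)$.
\end{proof}

\begin{lem}\label{lem-W}
Under $\W$ the process $y^\eta$ is stationary and reversible with marginal law
$\gamma$, and $\Gamma w$ on $(-\infty,0]$ is a Brownian motion independent of
$y_0^\eta$.
\end{lem}

\begin{proof}
The measure $\gamma$ is reversible for the diffusion $dy=dB-U(y)dt$, and by
\eqref{contr} $y^\eta$ is its stationary version. By \eqref{rev} the pairs
$(y_0^\eta,\R\Gamma w)$ and $(y_0^\eta,w)$ therefore have the same law. In the
second pair, $y_0^\eta$ is independent of the path on $[0,\infty)$.
\end{proof}

We shall use $\W$ as a reference measure in the following way. Let $\xi$ solve
$d\xi=dX-U(\xi)dt$ on $[s,t]$. Suppose that
$\P(S_s=i,\xi_s\in dx)=p_i(x)\gamma(dx)$ and that, given $S_s$, the value $\xi_s$
is independent of the later states of $S$ and increments of $X$. The path $\xi$ is
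a function of $\xi_s$ and of these increments, so \eqref{KS} gives
\begin{equation}\label{dens}
\E\big[f(\xi)e_{S_t}\big]=\E_\W\big[f(y^\eta)\,M_{s,t}(w)\,p(y^\eta_s)\big]
\end{equation}
for every bounded measurable functional $f$ of the path on $[s,t]$.

In the rest of this subsection \eqref{a-1} is assumed. Let
$\Psi=\diag(\psi(\theta))$, and let $\kappa$ be the eigenvalue of
$\theta J+H^2/2$ corresponding to $\psi$. By \eqref{family},
$\lambda_{ii}(\theta)=h_i^2/2-\kappa$, and so
\begin{equation}\label{A}
A=\Psi(\theta J-\kappa)\Psi^{-1}.
\end{equation}
The matrices $J$ and $H-b$ are the derivatives at $\tau=0$ of $\Sym e^{\tau J_1}$
and $\Sym e^{\tau H_1}$, where
$J_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
$H_1=\diag(-\frac12,\frac12)$. Put
$$
D(x):=\Psi e^{xH}Ce^{xH}\Psi^{-1},\qquad\text{so that}\qquad
Q_{\eta,\theta}(x)=\rho^{-1}D(x)e^{-4\eta\cosh x}.
$$
For $n=1$ the identity in the next lemma is the classical Darboux transformation
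(cf.\ \cite{VS}).

\begin{lem}\label{lem-D}
For every $w\in\Omega$ and $s\le t$, with $y=y^\eta(w)$,
\begin{equation}\label{int}
M^\theta_{s,t}(w)\,D(y_s)=D(y_t)\,M^\theta_{s,t}(\Gamma w).
\end{equation}
There is $\rho>0$ such that $\bar Q:=\int Q_{\eta,\theta}(x)dx$ satisfies
$\one^*\bar Q=\one^*$ and $\bar Q\nu(\theta)=\nu(\theta)$.
\end{lem}

\begin{proof}
We have $e^{xH}Ce^{xH}=e^{2bx}\,\Sym G$, where
$$
G=\begin{pmatrix}\eta e^{-x}&\theta\\ \theta&\eta e^x\end{pmatrix}
=\eta\cosh x\cdot I+\theta J_1+U(x)H_1 .
$$
Since $G$ commutes with $\theta J_1+U(x)H_1$, the matrix $\Sym G$ commutes with
$\theta J+U(x)H$. Thus
\begin{equation}\label{comm}
[A+U(x)H,\,D(x)]=0,\qquad D'(x)=HD(x)+D(x)H .
\end{equation}
If $y$ is smooth, then by \eqref{ww} and \eqref{comm} the derivative in $t$ of the
right hand side of \eqref{int} equals
$$
\Big(\dot y(HD+DH)+D\big(A+(U-\dot y)H\big)\Big)M^\theta_{s,t}(\Gamma w)
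=(A+\dot wH)\,D\,M^\theta_{s,t}(\Gamma w).
$$
So the two sides solve the same linear equation, and they agree at $t=s$. Both
are continuous functions of the path $y$ on $[s,t]$, which proves \eqref{int} in
general.

Let $\bar D=\int D(x)e^{-4\eta\cosh x}dx$. Integration by parts gives
$$
\int U(x)D(x)e^{-4\eta\cosh x}dx=\tfrac12(H\bar D+\bar DH).
$$
Integrating the first identity in \eqref{comm}, we obtain $[A+H^2/2,\bar D]=0$.
Thus $\bar D$ commutes with $\Lambda^*(\theta)$ and preserves its right and left
kernels, which are spanned by $\nu(\theta)$ and $\one^*$. Both eigenvalues equal
$\rho:=\one^*\bar D\nu(\theta)$, which is positive since $C$ has positive entries.
\end{proof}

\begin{lem}\label{lem-pi}
For every $w\in\Omega$, as $s\to-\infty$, the vector
$\langle M^\theta_{s,0}(w)\mu\rangle$ converges to the probability vector
\eqref{curve}, uniformly over probability vectors $\mu$. Moreover, with
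$x=y_0^\eta(w)$,
\begin{equation}\label{step}
\pi^\theta(w)=\big\langle Q_{\eta,\theta}(x)\,\pi^\theta(\Gamma w)\big\rangle,
\qquad y_0^\theta(w)=\phi^x_{\eta,\theta}\big(y_0^\theta(\Gamma w)\big).
\end{equation}
\end{lem}

\begin{proof}
Let $V_{s,t}$ be defined by \eqref{M} with $(\theta J_1,H_1)$ in place of $(A,H)$.
By \eqref{A}, $M^\theta_{s,t}$ is a positive multiple of
$\Psi(\Sym V_{s,t})\Psi^{-1}$. For $t>s$ each column $(v_0,v_1)^*$ of $V_{s,t}$ is
positive, and $\log(v_1/v_0)$ solves \eqref{y}. By \eqref{contr},
$$
V_{s,0}=(1+o(1))\,u\,z_s^*\quad\text{entrywise},\qquad
u=\big(1,e^{y_0^\theta(w)}\big)^*,
$$
where $z_s^*$ is the first row of $V_{s,0}$. The entries of $\Sym V$ are
polynomials with nonnegative coefficients in those of $V$. Hence every column of
$\Sym V_{s,0}$ is proportional to $u^{\otimes n}$, up to entrywise factors
$1+o(1)$. The coordinates of $u^{\otimes n}$ are $\binom ni^{1/2}e^{\,i\,y_0^\theta}$,
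and the first claim follows.

Now apply \eqref{int} with $t=0$ to $\nu(\theta)$, normalize, and let
$s\to-\infty$. By the uniformity in $\mu$ this gives the first identity in
\eqref{step}. The second is its special case $n=1$, $b=0$.
\end{proof}

\begin{lem}\label{lem-B}
Under \eqref{a-1} and \eqref{a-2} the process $\Gamma X$ has the same law as $X$,
and for bounded measurable $f$
\begin{equation}\label{burke}
\E\Big(f\big(y_0^\eta(X)\big)e_{S_0}\,\Big|\,(\Gamma X)_r,\ r\le0\Big)
=\int f(x)Q_{\eta,\theta_0}(x)dx\ \pi^{\theta_0}(\Gamma X).
\end{equation}
\end{lem}

\begin{proof}
Write $Q=Q_{\eta,\theta_0}$ and $M=M^{\theta_0}$, and fix $s<0$. Since
$\bar Q\nu=\nu$, we can draw $\xi_s$ from $S_s$ by independent randomization so
that $\P(S_s=i,\xi_s\in dx)=\{Q(x)\nu\}_idx$. Let $\xi$ solve $d\xi=dX-U(\xi)dt$
on $[s,0]$, and put $\tilde X=X-2(\xi-\xi_0)$. We have $Q(x)dx=cD(x)\gamma(dx)$
with a constant $c$. For a bounded functional $F$ of the path on $[s,0]$, formulas
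\eqref{dens}, \eqref{int} and Lemma \ref{lem-W} give
\begin{equation}\label{fact}
\begin{aligned}
\E\big[f(\xi_0)F(\tilde X)e_{S_0}\big]
&=c\,\E_\W\big[f(y^\eta_0)F(\Gamma w)\,M_{s,0}(w)D(y^\eta_s)\nu\big]\\
&=c\,\E_\W\big[f(y^\eta_0)F(\Gamma w)\,D(y^\eta_0)M_{s,0}(\Gamma w)\nu\big]\\
&=\int f(x)Q(x)dx\ \E_\W\big[F(w)M_{s,0}(w)\nu\big].
\end{aligned}
\end{equation}
Taking $F=1$ shows that $(S_0,\xi_0)$ has the law $Q(x)\nu\,dx$ for every $s$. By
\eqref{contr}, $\xi_0\to y_0^\eta(X)$ as $s\to-\infty$. So this is also the law of
$(S_0,y^\eta_0(X))$ and, by stationarity, of $(S_s,y^\eta_s(X))$. Consequently
\eqref{fact} holds with $\xi=y^\eta(X)$ and $\tilde X=\Gamma X$.

Take $f=1$ and multiply by $\one^*$. As $\one^*\bar Q=\one^*$, the process
$\Gamma X$ on $[s,0]$ has the density $\one^*M_{s,0}\nu$, the same as $X$. Both
processes have stationary increments, so their laws agree on $\Real$. Now
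\eqref{fact} says that the conditional expectation of $f(y_0^\eta(X))e_{S_0}$,
given $\Gamma X$ on $[s,0]$, is $\int fQ\,dx\,\langle M_{s,0}(\Gamma X)\nu\rangle$.
Letting $s\to-\infty$ yields \eqref{burke}.
\end{proof}

\subsection{The proof of Theorem \ref{thm-bank}}
Formula \eqref{curve} was proved in Lemma \ref{lem-pi}. Define
$$
X^0=X,\qquad \zeta_k=y_0^{\theta_k}(X^{k-1}),\qquad X^k=\Gamma_{\theta_k}X^{k-1}.
$$
Repeated use of \eqref{step} gives \eqref{tri}.

We prove \eqref{law} by induction on $m$, the case $m=0$ being trivial. The vector
$(\zeta_2,\dots,\zeta_m)$ equals $\zeta'(X^1)$, where $\zeta'(w)$ is the output of
the cascade with parameters $\theta_2,\dots,\theta_m$ and depends only on $w$ on
$(-\infty,0]$. By Lemma \ref{lem-B} with $\eta=\theta_1$,
\begin{align*}
\E\big[f(\zeta_1)F(\zeta_2,\dots,\zeta_m)e_{S_0}\big]
&=\int fQ_{\theta_1,\theta_0}dx\ \E\big[F(\zeta'(X^1))\,\pi^{\theta_0}(X^1)\big]\\
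&=\int fQ_{\theta_1,\theta_0}dx\ \E\big[F(\zeta'(X))\,\pi^{\theta_0}(X)\big]\\
&=\int fQ_{\theta_1,\theta_0}dx\ \E\big[F(\zeta'(X))\,e_{S_0}\big].
\end{align*}
The induction hypothesis applies to the last expectation. \qed

\subsection{The proof of Theorem \ref{thm}: the direct statements}
By \eqref{step},
$$
\pi^\theta(w)=\big\langle Q_{\eta,\theta}(Y_0)\cdots Q_{\eta,\theta}(Y_{-m})\,
\pi^\theta(\Gamma^{m+1}w)\big\rangle .
$$
The matrix $Q_{\eta,\theta}(x)$ differs from $C$ by positive diagonal factors. So
it maps the positive cone to a set whose diameter $\delta<\infty$ in the Hilbert
projective metric does not depend on $x$. By Birkhoff's theorem
\cite[Ch.~3]{Se} it contracts this metric by the factor $\tanh(\delta/4)<1$. Hence
the last vector may be replaced by $\nu(\theta)$ in the limit, which proves (iii).

By Lemma \ref{lem-y} the $Y_k$ are continuous, and those with $k\le0$ depend only
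on $w$ on $(-\infty,0]$. By (iii) with $n=1$ they determine $y_0^\theta(w)$ for
all $\theta>0$, and therefore $w$ on $(-\infty,0]$, by Lemma \ref{lem-K} in the
Appendix. The claim for $k\ge1$ follows from \eqref{rev}. This proves (i).

Assume \eqref{a-1} and \eqref{a-2}. Since $Y_k(\Gamma w)=Y_{k-1}(w)$, the code is
stationary by Lemma \ref{lem-B}. With $\theta_1=\dots=\theta_m=\eta$ we have
$\zeta_k=Y_{1-k}(X)$, and \eqref{law} is the finite dimensional distribution of the
model \eqref{hmm}. This proves the direct part of (ii).

\subsection{The proof of Theorem \ref{thm}: the converse}
Now $S$ is any stationary irreducible chain with distinct levels, and the code of
$X$ is stationary. The code is a continuous injection between Polish spaces, so it
maps Borel sets to Borel sets, and its law determines the law of the path. Hence
$\Gamma X$ has the same law as $X$. Put
$$
G^\pm(x):=e^{\mp xH}Ae^{\pm xH}+U(x)H .
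$$
The next lemma uses the standard realization argument for functions of Markov
chains (cf.\ \cite{He}).

\begin{lem}\label{lem-L}
There is a nonzero matrix $L$ such that
\begin{equation}\label{GL}
G^+(x)L=L\,G^-(x),\qquad x\in\Real .
\end{equation}
\end{lem}

\begin{proof}
The measures $m_i(dx)=\P(S_0=i,\,y_0^\eta(X)\in dx)$ satisfy
$$
\tfrac12m_i''-\big((h_i-U)m_i\big)'+\sum_j\lambda_{ji}m_j=0
$$
in the sense of distributions. Integrating once shows that $m_i'$ is a locally
finite measure, so $m_i$ is a locally bounded function. Then so is $m_i'$. Thus
$m_i=p_i\gamma$ with continuous $p_i$.

For a continuous path $y$ on $[0,t]$, let $M^+(y)$ and $M^-(y)$ be the matrices
$M_{0,t}$ of the first and the second path in \eqref{ww}. By \eqref{dens}, the
law of $y^\eta(X)$ on $[0,t]$ has the density $\one^*M^+(y)p(y_0)$ with respect to
the law of $y^\eta$ under $\W$.

We compute this density in a second way. By \eqref{rev} the time reversal of
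$y^\eta(X)$ is $y^\eta(\R\Gamma X)$. The input $\R\Gamma X$ has the law of $\R X$,
which is the observation process of the reversed chain. For that chain
$\check A=NA^*N^{-1}$ with $N=\diag(\nu)$, and therefore
$\check M_{-t,0}(\R w)=NM_{0,t}(w)^*N^{-1}$. Apply \eqref{dens} to it on $[-t,0]$,
with its continuous density $\check p$, and use the reversibility of $y^\eta$ under
$\W$. With $q=N^{-1}\check p$ we obtain
\begin{equation}\label{two}
\one^*M^+(y)\,p(y_0)=q(y_t)^*M^-(y)\,\nu
\end{equation}
for almost every $y$. The reference law is a homeomorphic image of the product of
$\gamma$ and the Wiener measure, so it has full support. By continuity
\eqref{two} holds for all continuous $y$ and all $t>0$.

Call a linear path of duration $\varepsilon$ a \emph{ramp}. By \eqref{M}, for a
ramp from $x$ to $x'$ we have $M^\pm\to e^{\pm(x'-x)H}$ as $\varepsilon\to0$. Let
$\mathcal G$ be the linear span of the pairs
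$\big(M^-(y)\nu,\ M^+(y)p(y_0)\big)$ over all paths ending at zero.

Ramps from $x$ to $0$ show that the first projection of $\mathcal G$ contains all
$e^{xH}\nu$. These vectors span $\Real^{n+1}$, since the levels are distinct. Next,
suppose $(0,v)\in\mathcal G$. Prolong all the paths in this linear combination by
the same ramp from $0$ to $x$, apply \eqref{two} and let $\varepsilon\to0$. This
gives $\one^*e^{xH}v=0$ for all $x$, so $v=0$. Hence $\mathcal G$ is the graph of a
matrix $L$, and $L\ne0$ because $p\not\equiv0$ and $M^+$ is invertible.

Prolonging paths by a loop $y$ from $0$ to $0$ preserves $\mathcal G$, so that
$M^+(y)L=LM^-(y)$. Let the loop consist of a ramp to $x$, a stay of length $\tau$
at $x$, and a ramp back. As $\varepsilon\to0$ we get
$e^{\tau G^+(x)}L=Le^{\tau G^-(x)}$, and \eqref{GL} follows by differentiation.
\end{proof}

The following lemma completes the proof. Its triangularity argument is akin to
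those used for Leonard pairs \cite{T}.

\begin{lem}
If \eqref{GL} has a nonzero solution, then \eqref{a-1} and \eqref{a-2} hold.
\end{lem}

\begin{proof}
Say that a matrix has \emph{degree} $r$ if its $(j,i)$ entry vanishes unless
$h_j-h_i=r$. Degrees add under multiplication. Write $A=\sum_rA_r$ with $A_r$ of
degree $r$, and put $A_\pm=A_{\pm1}$.

Suppose the $j$-th row of $L$ vanishes. Then the $j$-th row of \eqref{GL} reads
$\sum_{i\ne j}e^{(h_i-h_j)x}\lambda_{ij}L_{i\cdot}=0$, so the $i$-th row vanishes
whenever $\lambda_{ij}>0$. Irreducibility would give $L=0$. Hence $L$ has no zero
row and, in the same way, no zero column. A matrix of a given degree has at most
one nonzero entry in each row and column. Therefore
\begin{equation}\label{cancel}
\text{if $K$ has a degree and $KL=0$ or $LK=0$, then $K=0$.}
\end{equation}

Comparing the coefficients of $e^{rx}$ in \eqref{GL}, we find
\begin{gather}
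A_{-r}L=LA_r,\qquad r\ne\pm1,\label{r1}\\
(A_-+\eta H)L=L(A_++\eta H),\qquad (A_++A_-)L=L(A_++A_-),\label{r2}
\end{gather}
where the last relation is the sum of those for $r=1$ and $r=-1$. Let
$T=e^{A_-/\eta}$ and $\tilde T=e^{-A_+/\eta}$. Since $[H,A_\pm]=\pm A_\pm$,
$$
THT^{-1}=H+A_-/\eta,\qquad \tilde TH\tilde T^{-1}=H+A_+/\eta .
$$
By \eqref{r2}, the matrix $\hat L:=T^{-1}L\tilde T$ commutes with $H$, and so it is
diagonal. Any relation $KL=L\tilde K$ is equivalent to
\begin{equation}\label{hat}
T^{-1}KT\,\hat L=\hat L\,\tilde T^{-1}\tilde K\tilde T .
\end{equation}
Conjugation by $T$ adds only terms of lower degrees, and conjugation by $\tilde T$
adds only terms of higher degrees. We use this three times.

First take \eqref{r1} with $r>0$, $r\ne1$. The left hand side of \eqref{hat} has
only negative degrees and the right hand side only positive ones. Both vanish, so
$A_{\pm r}=0$ by \eqref{cancel}. Thus every jump changes the level by $\pm1$. By
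irreducibility \eqref{a-1} holds, and $S$ is a birth and death chain with positive
rates between neighbours.

Next take \eqref{r1} with $r=0$. Both sides of \eqref{hat} must be diagonal, so
$[H,T^{-1}A_0T]\hat L=0$. This means $[A_-,A_0]L=0$, and by \eqref{cancel}
$[A_-,A_0]=0$. Hence the diagonal matrix $A_0$ is a multiple of the identity:
\begin{equation}\label{diag}
\lambda_{ii}=h_i^2/2-\kappa,\qquad i=0,\dots,n,
\end{equation}
for some $\kappa$.

Finally take $K=\tilde K=A_++A_-$. The right hand side of \eqref{hat} has no degrees
below $-1$, while
$$
T^{-1}KT=A_-+\sum_{k\ge0}\frac{(-1/\eta)^k}{k!}\,\ad_{A_-}^kA_+ ,
$$
where the $k$-th term has degree $1-k$. So $(\ad^k_{A_-}A_+)\hat L=0$ for all
$k\ge3$. Expanding in the same way, we get $T^{-1}(\ad^3_{A_-}A_+)T\hat L=0$, that
is, $(\ad^3_{A_-}A_+)L=0$. By \eqref{cancel}, $\ad_{A_-}^3A_+=0$.

Let $a_i=\lambda_{i-1,i}\lambda_{i,i-1}$ and $a_0=a_{n+1}=0$, so that
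$A_+A_-e_i=a_ie_i$ and $A_-A_+e_i=a_{i+1}e_i$. For $2\le i\le n$,
$$
0=(\ad^3_{A_-}A_+)e_i=(a_{i+1}-3a_i+3a_{i-1}-a_{i-2})\,A_-^2e_i .
$$
Thus $a_i$ is a quadratic polynomial in $i$ on $\{0,\dots,n+1\}$, and
$a_i=\theta_0^2\,i(n+1-i)$ with some $\theta_0>0$. Put $\psi_i=\sqrt{\nu_i}$.
Detailed balance gives $\lambda_{ij}=\theta_0J_{ij}\psi_j/\psi_i$ for $i\ne j$. By
\eqref{diag}, the identity $\Lambda\one=0$ says that
$(\theta_0J+H^2/2)\psi=\kappa\psi$. This is \eqref{a-2}.
\end{proof}

\section{An example}\label{sec-ex}

In Section 4 of \cite{C} the signal takes the values $0$ and $1$ and switches at
rate $\theta_0$. Subtracting $t/2$ from the observation, we are in the case $n=1$,
$b=0$. Here we write $\pi^\theta=1/(1+e^{-y_0^\theta(X)})$ for the probability
assigned to state $1$. With $K_0$ and $K_1$ the modified Bessel functions,
$$
Q_{\eta,\theta}(x)=\frac{e^{-4\eta\cosh x}}{2\eta K_1(4\eta)+2\theta K_0(4\eta)}
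\begin{pmatrix}\eta e^{-x}&\theta\\ \theta&\eta e^x\end{pmatrix}.
$$
So the hidden chain of the code is symmetric and switches with probability
$$
\frac{\theta_0K_0(4\eta)}{\eta K_1(4\eta)+\theta_0K_0(4\eta)},
$$
while the emission densities do not involve $\theta_0$. Note also that
\begin{equation}\label{schur}
\tanh\frac{\phi^x_{\eta,\theta}(y)-x}2=\frac{\eta-\theta}{\eta+\theta}\,\tanh\frac{x+y}2 .
\end{equation}

\subsection{The invariant measure of two filters}
Apply Theorem \ref{thm-bank} with $\theta_1=\theta_0$ and $\theta_2=\theta$. The
invariant measure in Lemma 3.6 of \cite{C} is the law of
$(\pi^{\theta_0},\pi^\theta)$. It is given by
$$
y_0^{\theta_0}=\zeta_1,\qquad
\tanh\frac{y_0^\theta-\zeta_1}2=\frac{\theta_0-\theta}{\theta_0+\theta}\,
\tanh\frac{\zeta_1+\zeta_2}2,
$$
where $(\zeta_1,\zeta_2)$ has a density proportional to
$$
\cosh\frac{x_1}2\Big[\theta_0\cosh\frac{x_1}2+\theta\cosh\Big(\frac{x_1}2+x_2\Big)\Big]
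e^{-4\theta_0\cosh x_1-4\theta\cosh x_2}.
$$

The stationary law of the filter and its derivative in $\theta$ is explicit as
well. Take $\eta=\theta_0$. By \eqref{step} and \eqref{schur},
$y_0^\theta(w)\to y_0^\eta(w)$ as $\theta\to\eta$, for every $w$. Dividing
\eqref{schur} by $\theta-\eta$ then gives
$$
\dot\pi^{\theta_0}=-\frac{\pi^{\theta_0}(1-\pi^{\theta_0})}{\theta_0}\,
\tanh\frac{Y_0+Y_{-1}}2 ,
$$
where $(Y_0,Y_{-1})$ has the above density with $\theta=\theta_0$.

\subsection{The identifiability function}
The identifiability condition of \cite{C} concerns
$g(\theta_0,\theta)=\E(\pi^\theta-\pi^{\theta_0})^2$. By orthogonality,
$$
g(\theta_0,\theta)=\mathcal E(\theta)-\mathcal E(\theta_0),\qquad
\mathcal E(\theta):=\E(S_0-\pi^\theta)^2 .
$$
Write $K_j=K_j(4\theta)$. Formula \eqref{law} with $m=1$ gives
$$
\mathcal E(\theta)=\frac1{4(\theta K_1+\theta_0K_0)}
\int\Big(\theta_0+\frac{\theta-\theta_0}{1+\cosh x}\Big)e^{-4\theta\cosh x}dx .
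$$
The function $1/(1+\cosh x)$ is the derivative of $\tanh(x/2)$, and
$\tanh(x/2)\sinh x=\cosh x-1$. Integrating by parts, we arrive at
$$
\mathcal E(\theta)=
\frac{\theta_0K_0+4\theta(\theta-\theta_0)(K_1-K_0)}{2(\theta K_1+\theta_0K_0)} .
$$

\section{A discussion}\label{sec-dis}

The results can also be read in the opposite direction, as an exact solution of the
discrete time models \eqref{hmm}. By Theorem \ref{thm}, the stationary law of their
filter, the Blackwell measure, does not depend on $\eta$. By Theorem
\ref{thm-bank} it is the image under \eqref{curve} of the density proportional to
$$
\Big(\sum_i\psi_i(\theta_0)\binom ni^{1/2}e^{h_ix}\Big)^2e^{-4\theta_0\cosh x}.
$$

The equivalence holds for half-lines and for the whole line. Each $Y_k$ depends on
an entire half of the path, and we do not claim that a finite record is equivalent
to finitely many coordinates of the code. For two states the joint law is obtained
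only for filters which use the correct levels and the correct difference of the
rates. Finally, the converse in Theorem \ref{thm} concerns the code \eqref{code}
and chains with distinct levels. Whether other parametric families admit lossless
hidden Markov codes of a different form remains open.

\appendix
\section{The filters determine the past}

We use the uniqueness theorem for strings of M.G.~Krein (see \cite{KW}, or
\cite[\S2]{CT}) in the following special case. Let $0<\ell\le\infty$ and let
$\varrho$ be a positive continuous function on $[0,\ell)$. For $\omega>0$ let $f$
solve $f''=\omega\varrho f$ with $f(0)=1$, $f'(0)=0$, and put
$\chi(\omega)=\int_0^\ell f^{-2}dx$. Then the function $\chi$ determines $\ell$ and
$\varrho$. The link between Riccati equations and strings is classical, and we
recall it in the form needed here.

\begin{lem}\label{lem-K}
The function $\theta\mapsto y_0^\theta(w)$, $\theta>0$, determines $w$ on
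$(-\infty,0]$.
\end{lem}

\begin{proof}
For $t\le0$ put
$$
x(t)=\int_t^0e^{-w_r}dr,\qquad \ell=x(-\infty),\qquad \varrho(x(t))=e^{2w_t},
$$
and take $\omega=\theta^2$. Since $f'$ is strictly increasing,
$$
f'(x)\int_x^\ell f^{-2}<\int_x^\ell f'f^{-2}\le 1/f(x).
$$
Hence $u(x)=f(x)\int_x^\ell f^{-2}$ is a finite positive solution of
$u''=\omega\varrho u$ with $u'<0$, $u(0)=\chi(\omega)$ and $u'(0)=-1$. The positive
function $z_t=-\theta u(x(t))/u'(x(t))$ satisfies
$$
\dot z=\theta\big(e^{-w}-e^{w}z^2\big),
$$
so $w+\log z$ solves \eqref{y} on $(-\infty,0]$. By uniqueness,
$e^{y_0^\theta(w)}=\theta\chi(\theta^2)$. Krein's theorem now gives $\ell$ and
$\varrho$. The path is recovered from $-t=\int_0^{x(t)}\sqrt\varrho\,dx$ and
$w_t=\frac12\log\varrho(x(t))$.
\end{proof}

\end{document}
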